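\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry}

\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Posterior neural networks with dependent weights]{Joint Limits and Total Variation Rates for Posterior Bayesian Neural Networks with Dependent Weights}
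\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study deep neural networks in which the weights leaving a node share a random, possibly heavy-tailed, variance. Apollonio, Franzina and Torrisi \cite{AFT} proved that the posterior law of the output converges weakly to a Gaussian mixture, if the widths diverge one at a time and the limiting random covariance matrix is invertible. We remove both restrictions, and we find the condition on the limiting infinitely divisible laws under which the convergence always holds in total variation. We then bound the total variation distance at finite widths. For ReLU networks of any fixed depth, with hidden widths $n_1,\ldots,n_L$, the bound is $O(\sum_\ell 1/n_\ell)$ for several standard priors. These include the horseshoe prior, whose weights have no first moment. A matching lower bound shows that this order cannot be improved.
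\end{abstract}

\maketitle

{\scriptsize
\noindent{\em Keywords }{ Bayesian Analysis; Deep Neural Networks; Gaussian Mixture; Leverage Scores; Total Variation}

\noindent{\em 2020 Mathematics Subject Classification }{ 60F05; 60E07, 62F15, 68T07}
}

\section{Introduction}

The posterior law of the output of a Bayesian neural network is rarely tractable, and it is often replaced by its infinite-width limit. To justify this replacement one needs convergence when all the layers grow together, and an estimate of the error. This paper provides both for networks with dependent weights.

\paragraph{Overview.} With independent Gaussian weights, wide networks converge to Gaussian processes under the prior \cite{H,MHR,Neal} and under the posterior \cite{HBNPS}. When the widths are of order $n$ and the limit is non-degenerate, the optimal rate is $1/n$, see \cite{CP,FHMNP,T}. In particular, Celli and Peccati \cite{CP} obtain this rate for the posterior in total variation. Rates under the prior are also known for other independent weights \cite{C,GKR}, including stable ones \cite{FFP}. In all these works the parameters of the limit are deterministic.

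Lee, Ayed, Jung, Lee, Yang and Caron \cite{LAJLYC} attach a random variance to each hidden node. If the total variance of each layer converges in law, the output converges to a Gaussian mixture, whose covariance matrix is generated by a Markov chain. Their limit is sequential, and they leave other limiting schemes open. The main result of \cite{AFT} (Theorem 3 therein) identifies the weak sequential limit of the posterior for a Gaussian likelihood, assuming that the random covariance matrix is a.s.\ invertible. That paper also shows that the order of the limits is immaterial if the activation is bounded or the L\'evy measures are finite. We know of no joint limit theorem and no rate of convergence for this model when the limiting covariance is random.

\paragraph{Our contribution.} Theorem \ref{thm:post} extends \cite[Theorem 3]{AFT} to widths that diverge in an arbitrary way. It needs no invertibility and covers unlabelled inputs. The convergence holds in total variation as soon as each layer has a positive drift or an infinite L\'evy measure, and this condition cannot be dropped.

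Our main result, Theorem \ref{thm:rate}, bounds the total variation distance between the posterior and its limit by one-dimensional quantities $\eps_\ell$, which compare the variances of layer $\ell$ with their infinitely divisible limit. For ReLU networks with either of the two priors simulated in \cite{AFT}, it gives the rate $\sum_\ell 1/n_\ell$ at every depth. Theorem \ref{thm:lower} shows that this is the exact order already for one input. For deep networks with other activations our bound contains logarithmic factors, and under heavy tails a smaller exponent. We do not claim that these losses are necessary.

The difficulty is that the covariance matrices do not concentrate, may have infinite mean, and may be almost singular. We handle this by measuring each perturbation of a matrix relative to the matrix itself. The influence of a node is then its leverage score, and the scores of a layer add up to at most the number of inputs, whatever the variances are.

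Several ingredients come from earlier work. The recursion for the conditional covariances is used in \cite{AFT,H,MPT}, and the passage from prior to posterior through a bounded likelihood in \cite{AFT,CP,HBNPS,T}. Lindeberg's exchange, with derivative bounds propagated through the layers, is applied to Gaussian limits in \cite{GKR}. Leverage scores are combined with exchangeability in \cite{M}, in the study of least squares.

\paragraph{Plan of the paper.} Section \ref{sec:model} defines the model and Section \ref{sec:prel} collects some tools. Sections \ref{sec:prior} and \ref{sec:post} treat the joint limit under the prior and under the posterior. Section \ref{sec:rate} contains the rates, and Section \ref{sec:ex} applies them to three models. The lower bound is proved in the Appendix.

\section{Neural networks}\label{sec:model}

We follow the notation of \cite{AFT}. In particular, $[n]:=\{1,\ldots,n\}$, $1_d:=(1,\ldots,1)^\top$, and the activation function $\sigma:\R\to\R$ acts on vectors componentwise.

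\subsection{Neural networks with dependent weights}

Fix $L,n_0\geq1$ and $m:=n_{L+1}\geq1$. For widths $\bn=(n_1,\ldots,n_L)$, $x\in\R^{n_0}$ and $\ell\in[L]$, let
\[
Z_h^{(1)}(x):=B_h^{(1)}+\sum_{j=1}^{n_0}\frac{N_{hj}^{(1)}}{\sqrt{n_0}}x_j,\qquad
Z_h^{(\ell+1)}(x):=B_h^{(\ell+1)}+\sum_{j=1}^{n_\ell}\sqrt{V_{n_\ell,j}^{(\ell)}}\,N_{hj}^{(\ell+1)}\sigma(Z_j^{(\ell)}(x)).
\]
Under the prior $\mathbb P$, all the variables $B$, $N$, $V$ are independent. The $B$'s are $\mathcal N_1(0,C_B)$ with $C_B\geq0$, the $N$'s are $\mathcal N_1(0,C_W)$ with $C_W>0$, and the $V_{n,j}^{(\ell)}\geq0$ are identically distributed over $j\in[n]$. We write $\bn\to\infty$ for $\min_\ell n_\ell\to\infty$. We consider the following conditions, of which the first two are those of \cite{AFT,LAJLYC}.
\begin{itemize}
\item[$(i)$] $\sigma$ is continuous and $|\sigma(z)|\leq a_1+a_2|z|^{a_3}$ for some $a_1,a_2,a_3>0$.
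\item[$(ii)$] For each $\ell\in[L]$, $\sum_{j=1}^nV_{n,j}^{(\ell)}\to\mathrm{ID}(a^{(\ell)},\rho^{(\ell)})$ in law (see Section \ref{sec:ID}).
\item[$(iii)$] For each $\ell\in[L]$, $a^{(\ell)}>0$ or $\rho^{(\ell)}((0,\infty))=\infty$.
\end{itemize}

\subsection{Bayesian statistical learning}

Fix inputs $x(1),\ldots,x(d)$. The first $d_0\in[d]$ of them have responses, which are the columns of $\by\in\R^{m\times d_0}$. The others are test inputs. Let $\bD$ consist of the first $d_0$ columns of $\Id_d$. We denote by $\nu_\bn$ the prior law of the $m\times d$ matrix $(Z_h^{(L+1)}(x(i)))_{h,i}$. Its posterior law is
\begin{equation}\label{eq:post}
\Pi_\bn(\dd\mathbf z):=\frac{\mathcal L(\mathbf z)\nu_\bn(\dd\mathbf z)}{\nu_\bn(\mathcal L)},\qquad\mathcal L(\mathbf z):=\exp(-\|\mathbf z\bD-\by\|_F^2).
\end{equation}
The setting of \cite{AFT} is $d_0=d$. We put $\TV(\nu,\nu'):=\sup_A|\nu(A)-\nu'(A)|$.

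\section{Preliminaries}\label{sec:prel}

\subsection{Matrices}

Let $\cS$ be the cone of symmetric positive semi-definite $d\times d$ matrices, with its order $\preceq$. For a subspace $E\subseteq\R^d$, let $\cS(E)$ be the set of matrices in $\cS$ with range $E$. It is open in the space of symmetric matrices with range contained in $E$. For $\bX,\bY\in\cS$ and $u\in\R^d$ define
\begin{gather*}
\tau(\bX,\bY):=\sup_{\delta>0}\Tr((\bX+\delta\Id_d)^{-1}\bY),\\
r(\bX,\bY):=\min\{1,\tau(\bX,\bY)\},\qquad Q_\bX(u):=\tau(\bX,uu^\top).
\end{gather*}
If the range of $\bY$ lies in that of $\bX$, then $\tau(\bX,\bY)=\Tr(\bX^+\bY)$, where $\bX^+$ is the pseudo-inverse, and $\bY\preceq\tau(\bX,\bY)\bX$. Otherwise $\tau(\bX,\bY)=\infty$. The three functions are non-increasing in $\bX$. We set $0\cdot\infty:=0$.

\begin{lem}\label{le:lev}
For each integer $p\geq1$ there is a constant $c_p$, depending only on $p$ and $d$, with the following properties. Let $\bB,\bY_1,\ldots,\bY_n\in\cS$, $\bX:=\bB+\sum_{j=1}^n\bY_j$, and $\bX_J:=\bX-\sum_{j\in J}\bY_j$ for $J\subseteq[n]$. Then
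\begin{equation}\label{eq:lev}
\sum_{|J|=p}\ \prod_{j\in J}r(\bX_J,\bY_j)\leq c_p.
\end{equation}
If $\bB$ is deterministic and $\bY,\bY_1,\ldots,\bY_n$ are i.i.d., then
\begin{equation}\label{eq:levmom}
\E\big[\big(n\,\E[r(\bX,\bY)\,|\,\bX]\big)^p\big]\leq p!\,c_p.
\end{equation}
\end{lem}

\begin{proof}
The leverage scores $l_j:=\tau(\bX,\bY_j)$ have sum at most $\tau(\bX,\bX)\leq d$. If $l_j\leq1/(2p)$ for all $j\in J$, then $\bX_J\succeq\bX/2$, so $r(\bX_J,\bY_j)\leq2l_j$. Such sets contribute at most $(2d)^p$. Every other set contains one of the at most $2pd$ indices $i$ with $l_i>1/(2p)$. Fix such an $i$ and bound its factor by $1$. The sum over $J\ni i$ becomes the sum of order $p-1$ for the family without $\bY_i$. By induction, \eqref{eq:lev} holds with $c_0:=1$ and $c_p:=(2d)^p+2pd\,c_{p-1}$.

For \eqref{eq:levmom}, apply \eqref{eq:lev} to $n+p$ i.i.d.\ matrices. There are $\binom{n+p}{p}\geq n^p/p!$ terms, and each has mean $\E[(\E[r(\bX,\bY)\,|\,\bX])^p]$.
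\end{proof}

\subsection{Infinitely divisible distributions}\label{sec:ID}

Let $a\geq0$ and let $\rho$ be a measure on $(0,\infty)$ with $\int\min\{1,x\}\rho(\dd x)<\infty$. The law $\mathrm{ID}(a,\rho)$ has Laplace transform $e^{-\psi}$, where
\[
\psi(s):=as+\int(1-e^{-sx})\rho(\dd x).
\]
We also set $\psi_n(s):=n\E[1-e^{-sV_{n,1}}]$. Here and below the layer index is omitted when the layer is fixed. Since $\sum_jV_{n,j}$ has Laplace transform $(1-\psi_n/n)^n$, condition $(ii)$ says that $\psi_n\to\psi$ pointwise. By monotonicity the convergence is locally uniform. Condition $(iii)$ says that $\psi$ is unbounded.

Let $\mathcal C$ be the class of continuous, concave, non-decreasing functions $\varphi:[0,\infty)\to[0,\infty)$, with $\varphi(\infty):=\sup\varphi$. It contains $\psi$ and $\psi_n$. Every $\varphi\in\mathcal C$ is subadditive and satisfies
\begin{equation}\label{eq:conc}
\min\{1,t\}\varphi(s)\leq\varphi(ts)\leq\max\{1,t\}\varphi(s),\qquad t\geq0,\ s\in[0,\infty].
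\end{equation}

\subsection{Gaussian mixtures}

For $\boldsymbol\lambda\in\R^{m\times d}$ and $\bk\in\cS$, let $\mathcal N(\boldsymbol\lambda,\bk)$ be the law of a Gaussian matrix with mean $\boldsymbol\lambda$ and independent rows of covariance $\bk$. If $(\boldsymbol\lambda,\bK)$ is random under a probability $\mathbb Q$, we write $\mathcal{GM}^{\mathbb Q}(\boldsymbol\lambda,\bK):=\E_{\mathbb Q}[\mathcal N(\boldsymbol\lambda,\bK)]$. By Scheff\'e's lemma, $\bk\mapsto\mathcal N(0,\bk)$ is continuous in total variation on each $\cS(E)$.

\section{The infinite-width limit under the prior}\label{sec:prior}

Let $g,g_1,g_2,\ldots$ be independent standard Gaussian vectors in $\R^d$, independent of the variances, and let $\bB:=C_B1_d1_d^\top$. For a layer $\ell$ and $\bk\in\cS$, put
\[
u_\bk(z):=\sqrt{C_W}\,\sigma(\bk^{1/2}z),\qquad u:=u_\bk(g),\qquad\bY_j:=V_{n,j}\,u_\bk(g_j)u_\bk(g_j)^\top.
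\]
Let $(\bU_t)_{t\geq0}$ be the $\cS$-valued L\'evy process of finite variation with drift $a\E[uu^\top]$ and jumps $xvv^\top$ at rate $\rho(\dd x)\mathbb P(u\in\dd v)$. For $\boldsymbol\Theta\in\cS$,
\begin{equation}\label{eq:lap}
n\E[1-e^{-\Tr(\boldsymbol\Theta\bY_1)}]=\E\psi_n(u^\top\boldsymbol\Theta u),\qquad\E e^{-\Tr(\boldsymbol\Theta\bU_t)}=e^{-t\E\psi(u^\top\boldsymbol\Theta u)}.
\end{equation}
We denote by $P_n^{(\ell)}(\bk,\cdot)$ the law of $\bB+\sum_{j=1}^n\bY_j$, and by $P_\infty^{(\ell)}(\bk,\cdot)$ the law of $\bB+\bU_1$.

Let $\bK^{(1)}$ have entries $C_B+C_Wx(i)^\top x(i')/n_0$. Let $(\bH^{(\ell)})$ and $(\bK^{(\ell)})$ be the Markov chains started at $\bK^{(1)}$ whose $\ell$-th transitions are $P_{n_\ell}^{(\ell)}$ and $P_\infty^{(\ell)}$, respectively. Given the preceding layers and their variances, the vectors $(Z_h^{(\ell)}(x(i)))_{i\in[d]}$, $h\in[n_\ell]$, are i.i.d.\ centered Gaussian, and their covariance evolves as $\bH^{(\ell)}$. Hence $\nu_\bn=\mathcal{GM}^{\mathbb P}(0,\bH^{(L+1)})$. The sequential limit found in \cite{LAJLYC} is $\nu_\infty:=\mathcal{GM}^{\mathbb P}(0,\bK^{(L+1)})$.

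Define the deterministic subspaces
\[
E_1:=\mathrm{range}(\bK^{(1)}),\qquad E_{\ell+1}:=\mathrm{span}\{\sigma(z):z\in E_\ell\}.
\]
We discard the case $E_2=\{0\}$, in which the output reduces to its bias and $\nu_\bn=\nu_\infty$. Then $\sigma\not\equiv0$ and $E_\ell\neq\{0\}$ for $\ell\geq2$. If $C_B>0$, every $E_\ell$ contains $1_d$, because $\sigma(t1_d)=\sigma(t)1_d$. It follows that $E_\ell$ contains the ranges of $\bH^{(\ell)}$ and $\bK^{(\ell)}$.

\begin{thm}\label{thm:prior}
Assume $(i)$ and $(ii)$. Then $\nu_\bn\to\nu_\infty$ weakly as $\bn\to\infty$, and also sequentially in any order. If $(iii)$ holds as well, then $\bK^{(\ell)}\in\cS(E_\ell)$ a.s.\ for all $\ell$, and $\TV(\nu_\bn,\nu_\infty)\to0$ as $\bn\to\infty$.
\end{thm}

The proof uses a lemma that will also serve for the rates. Let $\lambda_\ell(\bX)$ be the minimum of $v^\top\bX v$ over unit vectors $v\in E_\ell$. For $\bk\in\cS(E_\ell)$, a function $\varphi\geq0$ and a deterministic $\bX\in\cS$, set
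\[
\Phi_\varphi(\bX):=\E\varphi(Q_\bX(u)),\qquad b(\bk):=\min_{v\in E_{\ell+1},\,\|v\|=1}\E\min\{1,(v^\top u)^2\}.
\]
Take $\boldsymbol\Theta=(\bX+\delta\Id_d)^{-1}$ in \eqref{eq:lap} and let $\delta\downarrow0$. Since $1-e^{-s}\leq\min\{1,s\}\leq2(1-e^{-s})$, we get
\begin{equation}\label{eq:r}
\Phi_{\psi_n}(\bX)\leq n\E r(\bX,\bY_1),\qquad\tfrac12\min\{1,t\Phi_\psi(\bX)\}\leq\E r(\bX,\bU_t)\leq2t\Phi_\psi(\bX).
\end{equation}

\begin{lem}\label{le:range}
Assume $(i)$ and let $\bk\in\cS(E_\ell)$. Then $b(\bk)>0$. For $\varphi\in\mathcal C$ and $\bX\in\cS$ with range in $E_{\ell+1}$,
\begin{equation}\label{eq:small}
\Phi_\varphi(\bX)\geq b(\bk)\,\varphi(1/\lambda_{\ell+1}(\bX)).
\end{equation}
For every integer $p\geq1$,
\begin{equation}\label{eq:Phimom}
\E[\Phi_\psi(\bB+\bU_1)^p]\leq2^pp!\,c_p.
\end{equation}
Under $(iii)$, $\bB+\bU_1\in\cS(E_{\ell+1})$ a.s.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
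Let $\overline{\mathbb N}:=\{1,2,\ldots,\infty\}$ and $\psi_\infty:=\psi$. The map $(n,s)\mapsto\psi_n(s)$ is continuous on $\overline{\mathbb N}\times[0,\infty)$, and bounded by $C(1+s)$ in view of \eqref{eq:conc}. By $(i)$ and dominated convergence, $\E\psi_n(u_\bk(g)^\top\boldsymbol\Theta u_\bk(g))$ is continuous in $(n,\bk)\in\overline{\mathbb N}\times\cS$. By \eqref{eq:lap}, so is the Laplace transform of $P_n(\bk,\cdot)$. Hence $(n,\bk)\mapsto P_n(\bk,\cdot)$ is weakly continuous. Here we use the continuity theorem in the coordinates $\Tr(\boldsymbol\Theta_i\,\cdot)$, where the $\boldsymbol\Theta_i\in\cS$ form a basis of the symmetric matrices.

Define $\bH^{(\ell)}$ by the same transitions for all $\bn\in\overline{\mathbb N}^L$. For $F$ bounded and continuous, $\E F(\bH^{(\ell+1)})=\E P_{n_\ell}^{(\ell)}F(\bH^{(\ell)})$. Skorohod's representation and induction on $\ell$ show that the law of $\bH^{(L+1)}$, and thus $\nu_\bn$, is weakly continuous on $\overline{\mathbb N}^L$. This gives the joint limit and all the sequential ones.

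Under $(iii)$, Lemma \ref{le:range} gives $\bK^{(\ell)}\in\cS(E_\ell)$ a.s. Along any sequence $\bn\to\infty$, realize $\bH^{(L+1)}\to\bK^{(L+1)}$ almost surely. The range of $\bH^{(L+1)}$ lies in $E_{L+1}$, so eventually $\bH^{(L+1)}\in\cS(E_{L+1})$. Therefore
\[
\TV(\nu_\bn,\nu_\infty)\leq\E\,\TV(\mathcal N(0,\bH^{(L+1)}),\mathcal N(0,\bK^{(L+1)}))\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:range}]
For a unit vector $v\in E_{\ell+1}$, the continuous function $v^\top\sigma(\cdot)$ is not identically zero on $E_\ell$, which is the support of $\bk^{1/2}g$. By compactness, $b(\bk)>0$. If $v$ attains $\lambda_{\ell+1}(\bX)$, then $Q_\bX(u)\geq(v^\top u)^2/\lambda_{\ell+1}(\bX)$, and \eqref{eq:conc} gives \eqref{eq:small}.

For each $n$, $\bU_1$ is a sum of $n$ independent copies of $\bU_{1/n}$. By \eqref{eq:levmom} and \eqref{eq:r}, the $p$-th moment of $\frac12\min\{n,\Phi_\psi(\bB+\bU_1)\}$ is at most $p!\,c_p$. Letting $n\to\infty$ proves \eqref{eq:Phimom}. If $\psi(\infty)=\infty$, then \eqref{eq:small} and \eqref{eq:Phimom} force $\lambda_{\ell+1}(\bB+\bU_1)>0$ a.s.
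\end{proof}

\section{The infinite-width limit under the posterior}\label{sec:post}

Write $\bK:=\bK^{(L+1)}$ and define
\begin{gather*}
\bR:=(\tfrac12\Id_{d_0}+\bD^\top\bK\bD)^{-1},\qquad\boldsymbol\lambda:=\by\bR\bD^\top\bK,\qquad\boldsymbol\Lambda:=\bK-\bK\bD\bR\bD^\top\bK,\\
\dd\mathbb S\propto(\det\bR)^{m/2}\exp(-\tfrac12\Tr(\by\bR\by^\top))\,\dd\mathbb P,\qquad\Pi_\infty:=\mathcal{GM}^{\mathbb S}(\boldsymbol\lambda,\boldsymbol\Lambda).
\end{gather*}
These formulas do not involve $\bK^{-1}$.

\begin{thm}\label{thm:post}
Assume $(i)$ and $(ii)$.
\begin{itemize}
\item[(a)] $\Pi_\bn\to\Pi_\infty$ weakly as $\bn\to\infty$, and also sequentially in any order.
\item[(b)] If $(iii)$ holds, then $\TV(\Pi_\bn,\Pi_\infty)\to0$ as $\bn\to\infty$.
\item[(c)] If $\sigma$ is Lipschitz, then the posterior law of the function $Z^{(L+1)}(\cdot)$ converges weakly as $\bn\to\infty$ in $C(\R^{n_0};\R^m)$, endowed with locally uniform convergence.
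\end{itemize}
\end{thm}

\begin{remark}
If $d_0=d$ and $\bK$ is invertible, then $\boldsymbol\Lambda=(2\Id_d+\bK^{-1})^{-1}$, $\boldsymbol\lambda=2\by\boldsymbol\Lambda$ and $\frac12\bR=\Id_d-(\Id_d+(2\bK)^{-1})^{-1}$. So part (a) contains \cite[Theorem 3]{AFT}. Under $(iii)$, Theorem \ref{thm:prior} shows that the invertibility assumed there is equivalent to $E_{L+1}=\R^d$.
\end{remark}

\begin{remark}
Part (b) has a counterexample whenever the pairs $(a^{(\ell)},\rho^{(\ell)})$ violate $(iii)$. Take $d=1$, $x(1)\neq0$, $C_B=0$ and $\sigma(z)=z$. Add $n^{-2}$ to every $V_{n,j}^{(\ell)}$, which preserves $(ii)$. Then $\Pi_\bn$ has a density, whereas $\Pi_\infty$ has an atom at $0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Up to a constant, $\mathcal L(\mathbf z)$ is the density at $\by$ of $\mathbf z\bD$ plus a noise with i.i.d.\ $\mathcal N_1(0,1/2)$ entries. If $\mathbf z\sim\mathcal N(0,\bK)$ with $\bK$ fixed, the rows of this noisy observation have the invertible covariance $\bR^{-1}$. Gaussian conditioning gives
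\[
\mathcal L(\mathbf z)\,\mathcal N(0,\bK)(\dd\mathbf z)=2^{-md_0/2}(\det\bR)^{m/2}e^{-\Tr(\by\bR\by^\top)/2}\,\mathcal N(\boldsymbol\lambda,\boldsymbol\Lambda)(\dd\mathbf z).
\]
Averaging over $\bK$, we see that \eqref{eq:post} also holds for $\bn=\infty$. Since $\mathcal L$ is continuous and $0<\mathcal L\leq1$, part (a) follows from Theorem \ref{thm:prior}. So does part (b), because
\begin{equation}\label{eq:transfer}
\TV(\Pi_\bn,\Pi_\infty)\leq2\,\TV(\nu_\bn,\nu_\infty)/\nu_\infty(\mathcal L).
\end{equation}

For (c), the finite-dimensional laws converge by (a), as the test inputs are arbitrary. The posterior densities $\mathcal L/\nu_\bn(\mathcal L)$ are uniformly bounded for large $\bn$, so it suffices to prove tightness under the prior. We apply the argument of \cite{BFFP} conditionally on the variances. Fix $p>\max\{2,n_0\}$. Conditional Gaussianity and Minkowski's inequality give, layer by layer,
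\[
\E\big[|Z_h^{(L+1)}(x)-Z_h^{(L+1)}(x')|^p\,\big|\,V\big]^{1/p}\leq C\|x-x'\|\prod_{\ell=1}^L\Big(\sum_{j=1}^{n_\ell}V_{n_\ell,j}^{(\ell)}\Big)^{1/2}.
\]
The product is tight by $(ii)$, and $Z^{(L+1)}(0)$ is tight by Theorem \ref{thm:prior}. Kolmogorov's criterion, applied on the events where the product is bounded, completes the proof.
\end{proof}

\section{Rates of convergence}\label{sec:rate}

Let $\mathcal H$ be the set of $h\in C^2([0,\infty))$ with $h(0)=0$ and $|h^{(j)}(t)|\leq(1+t)^{-j}$ for $j=0,1,2$. For the layer $\ell$, with $n=n_\ell$, define
\begin{gather*}
\Delta_n(s):=\sup_{h\in\mathcal H}\Big|n\E h(sV_{n,1})-as\,h'(0)-\int h(sx)\rho(\dd x)\Big|,\\
\eps_\ell:=\frac1n+\sup_{s>0}\frac{\Delta_n(s)}{(1+\psi(s)+\psi_n(s))^2}.
\end{gather*}
This number involves neither $\sigma$ nor the data. It is $O(1/n_\ell)$ in all the models of Section \ref{sec:ex}. For deep networks we use one of two quantitative forms of $(iii)$.
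\begin{itemize}
\item[$(iv)$] There are $\alpha\in(0,\infty]$, $\beta,\gamma\in(0,1]$ and $C>0$ such that, in every layer and for all $s,t\geq1$ and $p<\alpha$,
\[
\psi(s)\geq s^\gamma/C,\qquad\psi(ts)\leq Ct^\beta\psi(s),\qquad\int_1^\infty x^p\rho(\dd x)<\infty.
\]
\item[$(iv')$] In every layer, $\psi(s)/\log(1+s)$ is bounded away from $0$ and $\infty$ on $(0,\infty)$.
\end{itemize}
By \eqref{eq:conc}, the value $\beta=1$ is always admissible. In this section the positive constants $c,C$ may change from line to line. They depend neither on $\bn$ nor on the laws of the $V_{n,j}^{(\ell)}$, but they may depend on the pairs $(a^{(\ell)},\rho^{(\ell)})$, the data and the other fixed parameters.

\begin{thm}\label{thm:rate}
Assume $(i)$ and $(iii)$. The following bounds hold for every $\bn$, and they also hold for $\TV(\nu_\bn,\nu_\infty)$.
\begin{itemize}
\item[(a)] If $L=1$, then $\TV(\Pi_\bn,\Pi_\infty)\leq C\eps_1$.
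\item[(b)] Let $\sigma(z)=\sigma_1z+\sigma_2|z|$ with $\sigma_1\neq0$. If $C_B=0$, assume that no non-zero input is a negative multiple of another input. Assume $(iv)$ and set $\theta:=\min\{1,\alpha/\beta\}$, or assume $(iv')$ and set $\theta:=1$. Then
\[
\TV(\Pi_\bn,\Pi_\infty)\leq C\sum_{\ell=1}^L\eps_\ell^\theta.
\]
\item[(c)] Assume $(iv)$, $E_2=\R^d$, and $|\sigma(z)-\sigma(z')|\geq c_\sigma|z-z'|$ on $[0,z_0]$ for some $c_\sigma,z_0>0$. Then there is $\theta\in(0,1]$, equal to $1$ if $\alpha=\infty$, such that
\[
\TV(\Pi_\bn,\Pi_\infty)\leq C\sum_{\ell=1}^L\eps_\ell^\theta\prod_{j=\ell+1}^L(1+\log n_j)^2.
\]
\end{itemize}
\end{thm}

Part (b) covers the ReLU, leaky ReLU and linear activations, and allows $\bK^{(L+1)}$ to be singular. Part (c) covers, for instance, $\tanh$ and the logistic function. For these, $E_2=\R^d$ when $C_B>0$ and the inputs are distinct, see \cite{CCMO}.

\begin{remark}
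Under $(ii)$ and $(iii)$ one always has $\eps_\ell\to0$. Indeed, $\Delta_n\leq2(\psi+\psi_n)$, so the ratio defining $\eps_\ell$ is at most $2/(1+\psi(s))$, which is small for large $s$. Since $h(t\,\cdot)\in\mathcal H$ for $h\in\mathcal H$ and $0<t\leq1$, the function $\Delta_n$ is non-decreasing. It remains to see that $\Delta_n(s)\to0$ for fixed $s$. The measures $n(1-e^{-x})\mathbb P(V_{n,1}\in\dd x)$ have Laplace transforms $\psi_n(\cdot+1)-\psi_n$, so they converge weakly to $a\delta_0+(1-e^{-x})\rho(\dd x)$. Weak convergence is uniform over bounded equicontinuous families \cite{RR}, and the functions $h(sx)/(1-e^{-x})$, $h\in\mathcal H$, form such a family.
\end{remark}

Call a Borel function $F:\cS\to\R$ \emph{$M$-regular} if $|F|\leq M$, $F$ is of class $C^2$ on each $\cS(E)$, and its derivatives there satisfy
\[
|DF(\bk)[\bA]|\leq M,\qquad|D^2F(\bk)[\bA,\bA']|\leq M\qquad\text{whenever }0\preceq\bA,\bA'\preceq\bk.
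\]
Theorem \ref{thm:rate} rests on three propositions, proved below under its assumptions. The first says that finite layers preserve regularity, whatever their variances.

\begin{prop}\label{pr:reg}
If $f:\R^{m\times d}\to[-1,1]$ is Borel, then $\bk\mapsto\int f\,\dd\mathcal N(0,\bk)$ is $C$-regular. If $F$ is $M$-regular and $n<\infty$, then $P_nF$ is $CM(1+\log n)^2$-regular. In case {\rm(b)}, $P_nF$ is $CM$-regular.
\end{prop}

The second bounds the error made in one layer. For $\bk\in\cS(E_\ell)$ we define a weight $\Gamma_\ell(\bk)\geq1$. If $\ell=1$, or in case (c), let
\begin{equation}\label{eq:G1}
\Gamma_\ell(\bk):=(1+\E\|u\|^4)/b(\bk)^2.
\end{equation}
In case (b) with $\ell\geq2$, put $\kappa(\bk):=\Tr(\bk)/\lambda_\ell(\bk)$ and $\beta':=\beta d/(d+2\beta)$, and let
\begin{equation}\label{eq:G2}
\Gamma_\ell(\bk):=\kappa(\bk)^{\beta'}\ \text{ under }(iv),\qquad\Gamma_\ell(\bk):=1+\log\kappa(\bk)\ \text{ under }(iv').
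\end{equation}
The strict inequality $\beta'<\beta$ is what allows $\theta=1$ for stable limits, where $\alpha=\beta$.

\begin{prop}\label{pr:step}
If $F$ is $M$-regular and $\bk\in\cS(E_\ell)$, then
\[
|P_{n_\ell}^{(\ell)}F(\bk)-P_\infty^{(\ell)}F(\bk)|\leq CM\min\{1,\eps_\ell\,\Gamma_\ell(\bk)\}.
\]
\end{prop}

\begin{prop}\label{pr:mom}
With $\theta$ as in Theorem \ref{thm:rate}, and $\theta=1$ in case {\rm(a)}, one has $\E[\Gamma_\ell(\bK^{(\ell)})^\theta]<\infty$ for all $\ell\in[L]$.
\end{prop}

In case (b) the last two propositions use the following lemma, proved at the end of the section.

\begin{lem}\label{le:relu}
In case {\rm(b)}, $E_\ell=E_2$ for all $\ell\geq2$. Moreover, there is $c>0$ such that $\Phi_\varphi(\bX)\geq c\,\varphi(\tau(\bX,\bk))$ for all $\bk,\bX\in\cS(E_2)$ and $\varphi\in\mathcal C$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:rate}}

By \eqref{eq:transfer} it suffices to treat the prior. Let $|f|\leq1$ be Borel. Set $F_{L+1}(\bk):=\int f\,\dd\mathcal N(0,\bk)$ and $F_\ell:=P_{n_\ell}^{(\ell)}F_{\ell+1}$. Then $\nu_\bn(f)=F_1(\bK^{(1)})$ and $\nu_\infty(f)=\E F_{L+1}(\bK^{(L+1)})$. Telescoping,
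\[
\nu_\bn(f)-\nu_\infty(f)=\sum_{\ell=1}^L\E\big[(P_{n_\ell}^{(\ell)}-P_\infty^{(\ell)})F_{\ell+1}(\bK^{(\ell)})\big].
\]
By Proposition \ref{pr:reg}, $F_{\ell+1}$ is $M_\ell$-regular, with $M_\ell=C$ in cases (a) and (b), and $M_\ell=C\prod_{j>\ell}(1+\log n_j)^2$ in case (c). By Lemma \ref{le:range}, $\bK^{(\ell)}\in\cS(E_\ell)$ a.s. Proposition \ref{pr:step} and the inequality $\min\{1,t\}\leq t^\theta$ bound the $\ell$-th term by $CM_\ell\,\eps_\ell^\theta\,\E[\Gamma_\ell(\bK^{(\ell)})^\theta]$. Proposition \ref{pr:mom} concludes the proof.\qed

\subsection{Proof of Propositions \ref{pr:reg}, \ref{pr:step} and \ref{pr:mom}, and of Lemma \ref{le:relu}}

Put $\nabla_\bY F(\bX):=F(\bX+\bY)-F(\bX)$. If $F$ is $M$-regular, then for all $\bX,\bY,\bY'\in\cS$,
\begin{equation}\label{eq:diff}
|\nabla_\bY F(\bX)|\leq2Mr(\bX,\bY),\qquad|\nabla_\bY\nabla_{\bY'}F(\bX)|\leq4Mr(\bX,\bY)r(\bX,\bY').
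\end{equation}
Indeed, if the values of $r$ are smaller than $1$, the matrices $\bX+s\bY+t\bY'$, $s,t\geq0$, have a common range and dominate $\bX$. We then integrate the derivative bounds, using $\bY\preceq r(\bX,\bY)\bX$. The first inequality is trivial if $r(\bX,\bY)=1$. If one of the two values of $r$ equals $1$, the second inequality follows by applying the first twice.

\begin{proof}[Proof of Proposition \ref{pr:reg}]
On each $\cS(E)$ the Gaussian density on $E$ depends smoothly, in $L^1$, on the covariance. Hence both functions in the statement are smooth on $\cS(E)$.

Let $0\preceq\bA,\bA'\preceq\bk$. Let $p_{s,t}(g)$ be the density of $\mathcal N_d(0,\bk+s\bA+t\bA')$ with respect to $\mathcal N_d(0,\bk)$, evaluated at $\bk^{1/2}g$. Denote by $h_1,h_2,h_{12}$ its derivatives $\partial_s,\partial_t,\partial_s\partial_t$ at $s=t=0$. They are centered. In coordinates on the range of $\bk$ in which $\bk$ is the identity, $\bA$ and $\bA'$ have norm at most $1$. Therefore $|h_1|,|h_2|\leq C(1+\|g\|^2)$ and $|h_{12}|\leq C(1+\|g\|^2)^2$, with $C$ depending only on $d$.

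Let $\bX:=\bB+\sum_{j\leq n}\bY_j$. Differentiating $\E[F(\bX)\prod_jp_{s,t}(g_j)]$ gives
\begin{align*}
DP_nF(\bk)[\bA]&=\sum_j\E[F(\bX)h_1(g_j)],\\
D^2P_nF(\bk)[\bA,\bA']&=\sum_j\E[F(\bX)h_{12}(g_j)]+\sum_{i\neq j}\E[F(\bX)h_1(g_i)h_2(g_j)].
\end{align*}
The same formulas, with $f$ in place of $F(\bX)$ and $m$ in place of $n$, prove the first claim.

Since the $h$'s are centered, we may replace $F(\bX)$ by $\nabla_{\bY_j}F(\bX_{\{j\}})$ in the single sums, and by $\nabla_{\bY_i}\nabla_{\bY_j}F(\bX_{\{i,j\}})$ in the double sum. By \eqref{eq:diff}, both derivatives are at most
\[
CM\,\E\sum_{|J|\in\{1,2\}}\ \prod_{j\in J}(1+\|g_j\|^2)^{2/|J|}\,r(\bX_J,\bY_j)
\]
in absolute value. By \eqref{eq:lev}, this is at most $CM\,\E\max_j(1+\|g_j\|^2)^2\leq CM(1+\log n)^2$.

In case (b), $\sigma$ is positively homogeneous. Fix $J$ and condition on everything except the norms $\|g_j\|$, $j\in J$, which are independent of the directions. Then $r(\bX_J,\bY_j)=\min\{1,t_j\|g_j\|^2\}$ with fixed $t_j\in[0,\infty]$. By \eqref{eq:conc},
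\[
\E[(1+\|g\|^2)^2\min\{1,t\|g\|^2\}]\leq C\min\{1,t\}\leq C\,\E\min\{1,t\|g\|^2\}.
\]
So the factors $1+\|g_j\|^2$ can be removed at the cost of a constant, and \eqref{eq:lev} gives the bound $CM$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:step}]
Write $n=n_\ell$, $\eps=\eps_\ell$ and $\Gamma=\Gamma_\ell(\bk)$. The bound $2M$ is trivial, so we may assume $\eps\leq1/2$. Then $n\geq1/\eps\geq2$. Define two elements of $\mathcal C$, both at least $1$, by
\[
\chi:=1+\psi+\psi_n,\qquad\varphi:=\min\{1+\psi,1/\eps\}.
\]

{\it Step 1: exchanging one node.} Let $\bX\in\cS(E_{\ell+1})$. The generator of $(\bU_t)$ is
\[
\mathcal AF(\bX):=a\,\E\,DF(\bX)[uu^\top]+\E\int\nabla_{xuu^\top}F(\bX)\,\rho(\dd x).
\]
For a fixed $u\neq0$ put $s:=Q_\bX(u)$ and $\bA:=uu^\top/s$. Then $(1+t)\bA\preceq\bX+t\bA$, so the function $t\mapsto\nabla_{t\bA}F(\bX)/(2M)$ belongs to $\mathcal H$. Hence
\[
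|n\E\nabla_{\bY_1}F(\bX)-\mathcal AF(\bX)|\leq2M\,\E\Delta_n(Q_\bX(u)).
\]
On the matrices of $\cS(E_{\ell+1})$ that dominate $\bX$, the function $F$ and its derivative are bounded. Dynkin's formula gives $\E\nabla_{\bU_{1/n}}F(\bX)=\int_0^{1/n}\E\mathcal AF(\bX+\bU_t)\dd t$. Apply \eqref{eq:diff}, treating the drift term as a limit of difference quotients. This yields
\[
|\mathcal AF(\bX+\bU_t)-\mathcal AF(\bX)|\leq8M\,r(\bX,\bU_t)\,\Phi_\psi(\bX).
\]
By \eqref{eq:r}, it follows that
\begin{equation}\label{eq:dynkin}
|n\E\nabla_{\bU_{1/n}}F(\bX)-\mathcal AF(\bX)|\leq8M\Phi_\psi(\bX)^2/n.
\end{equation}
Combining the two estimates with the definition of $\eps$, we obtain
\begin{equation}\label{eq:swap}
|\E F(\bX+\bY_1)-\E F(\bX+\bU_{1/n})|\leq\frac{8M\eps}{n}\,\Phi_{\chi^2}(\bX).
\end{equation}
If the range of $\bX$ is a proper subspace of $E_{\ell+1}$, the right-hand side is infinite by \eqref{eq:small}, so \eqref{eq:swap} still holds.

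{\it Step 2: exchanging the layer in two halves.} Let $\bY'_1,\ldots,\bY'_n$ be independent copies of $\bU_{1/n}$, independent of the $\bY_j$. Set
\[
\bX^0:=\bB+\sum_{j\leq n/2}\bY_j,\qquad\bX^1:=\bB+\sum_{j>n/2}\bY'_j.
\]
Conditionally on $\bX^0$, replace $\bY_j$ by $\bY'_j$ for $j>n/2$, one index at a time. Then, conditionally on $\bX^1$, do the same for $j\leq n/2$. In each stage, \eqref{eq:swap} is used at matrices that dominate $\bX^i$, and $\Phi_{\chi^2}$ is non-increasing. The total conditional error of a stage is also at most $2M$. Thus
\begin{equation}\label{eq:halves}
|P_nF(\bk)-P_\infty F(\bk)|\leq8M\sum_{i=0}^1\E\min\{1,\eps\,\Phi_{\chi^2}(\bX^i)\}.
\end{equation}

{\it Step 3: a second moment bound.} We first show that
\begin{equation}\label{eq:compare}
\min\{\chi,1/\eps\}\leq16(1+\min\{\psi,\psi_n\}).
\end{equation}
Since $(1-e^{-t})/2\in\mathcal H$, we have $|\psi_n-\psi|\leq2\eps\chi^2$. Where $\chi\leq1/(4\eps)$, this gives $|\psi_n-\psi|\leq\chi/2$, that is, $\chi\leq2+4\min\{\psi,\psi_n\}$. All these functions are continuous and non-decreasing, and $\chi(0)=1$. Hence $\min\{\chi,1/(4\eps)\}\leq2+4\min\{\psi,\psi_n\}$ everywhere, which proves \eqref{eq:compare}.

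In particular, $\min\{\chi,1/\eps\}\leq16\varphi$ and $\varphi\leq16(1+\psi_n)$. Also $\varphi\leq\min\{1+\psi,n\}$. By \eqref{eq:r}, for deterministic $\bX$,
\[
\Phi_\varphi(\bX)\leq16+16n\E r(\bX,\bY_1),\qquad\Phi_\varphi(\bX)\leq1+2n\E r(\bX,\bY'_1).
\]
Each $\bX^i$ has at least $n/3$ i.i.d.\ summands. So \eqref{eq:levmom} gives $\E[\Phi_\varphi(\bX^i)^2]\leq C$ for $i=0,1$. In view of \eqref{eq:halves}, it remains to prove that
\begin{equation}\label{eq:reverse}
\min\{1,\eps\,\Phi_{\chi^2}(\bX)\}\leq C\eps\,\Gamma\,\Phi_\varphi(\bX)^2
\end{equation}
for every $\bX\in\cS$ with range in $E_{\ell+1}$. By monotone convergence we may assume $\bX\in\cS(E_{\ell+1})$.

{\it Step 4: proof of \eqref{eq:reverse} for the weight \eqref{eq:G1}.} Put $s:=1/\lambda_{\ell+1}(\bX)$. Then $Q_\bX(u)\leq s\|u\|^2$, so $\Phi_{\chi^2}(\bX)\leq(1+\E\|u\|^4)\chi(s)^2$ by \eqref{eq:conc}. Moreover,
\[
\min\{1,\eps\chi(s)^2\}\leq\eps\min\{\chi(s),1/\eps\}^2\leq256\,\eps\,\varphi(s)^2.
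\]
Finally, $\varphi(s)\leq\Phi_\varphi(\bX)/b(\bk)$ by \eqref{eq:small}.

{\it Step 5: proof of \eqref{eq:reverse} for the weights \eqref{eq:G2}.} Here $E_\ell=E_{\ell+1}=E_2$ by Lemma \ref{le:relu}. Put $q(z):=Q_\bX(u_\bk(z))$, let $q^*$ be its maximum on the unit sphere, and let $\omega:=g/\|g\|$. Since $q(g)=\|g\|^2q(\omega)$, \eqref{eq:conc} gives
\[
\Phi_{\chi^2}(\bX)\leq C\,\E[\chi(q(\omega))^2],\qquad\E\varphi(q(\omega))\leq C\,\Phi_\varphi(\bX).
\]
If $\chi(q^*)\leq1/\eps$, then $\chi(q(\omega))^2\leq256\,\varphi(q^*)\varphi(q(\omega))$. Otherwise $16\eps\varphi(q^*)\geq1$, while $\Phi_\varphi\geq1$. In both cases
\[
\min\{1,\eps\,\Phi_{\chi^2}(\bX)\}\leq C\eps\,\varphi(q^*)\,\Phi_\varphi(\bX).
\]
We are left to show that $\varphi(q^*)\leq C\Gamma\,\Phi_\varphi(\bX)$.

Put $t:=\tau(\bX,\bk)$, $\kappa:=\kappa(\bk)$ and $\mu:=q^*/t$. From $\bk\preceq t\bX$ we get $1/\lambda_2(\bX)\leq t/\lambda_2(\bk)$. As $\sigma$ is Lipschitz, $\sqrt q$ is Lipschitz with constant $C\sqrt{\kappa t}$. Since $q(0)=0$, we have $\mu\leq C\kappa$.

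Under $(iv')$, it follows that $\varphi(q^*)\leq C(1+\log\kappa)\varphi(t)$, and Lemma \ref{le:relu} concludes.

Under $(iv)$, Lemma \ref{le:relu} gives
\[
\varphi(q^*)\leq C\max\{1,\mu\}^\beta\varphi(t)\leq C\max\{1,\mu\}^\beta\,\Phi_\varphi(\bX).
\]
On the other hand, $q\geq q^*/4$ on a spherical cap of radius $c\sqrt{\mu/\kappa}$, which contains $\omega$ with probability at least $c(\mu/\kappa)^{d/2}$. Hence also
\[
\varphi(q^*)\leq C(\kappa/\mu)^{d/2}\,\Phi_\varphi(\bX).
\]
Use the first bound if $\mu\leq\kappa^{d/(d+2\beta)}$ and the second one otherwise. In either case $\varphi(q^*)\leq C\kappa^{\beta'}\Phi_\varphi(\bX)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:mom}]
For $\ell=1$ the weight is a finite constant, which settles case (a). We record three estimates for the other cases.

First, $\Tr(\bU_1)=a\E\|u\|^2+\sum_jT_j\|u_j\|^2$, where the $T_j$ are the points of a Poisson process with mean measure $\rho$ and the $u_j$ are independent copies of $u$. If $\int_1^\infty x^p\rho(\dd x)<\infty$, then $\E(\sum_jT_j)^p<\infty$ \cite[Theorem 25.3]{S}. Conditioning on the $T_j$ and using the inequalities of Minkowski and Jensen, we get
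\begin{equation}\label{eq:trace}
\E[\Tr(\bK^{(\ell+1)})^p\,|\,\bK^{(\ell)}]\leq C(1+\Tr(\bK^{(\ell)}))^{a_3p}.
\end{equation}
This applies to $0<p<\alpha$ under $(iv)$. It applies to $p=1$ under $(iv')$, since then $\psi'(0+)<\infty$. Second, \eqref{eq:small} and \eqref{eq:Phimom} give, for all $p>0$,
\begin{equation}\label{eq:neg}
\E[\psi(1/\lambda_{\ell+1}(\bK^{(\ell+1)}))^p\,|\,\bK^{(\ell)}]\leq C\,b(\bK^{(\ell)})^{-p}.
\end{equation}
Third, in case (b) put $t_\ell:=\tau(\bK^{(\ell+1)},\bK^{(\ell)})$ for $\ell\geq2$. By Lemma \ref{le:relu} and \eqref{eq:Phimom}, $\psi(t_\ell)$ has moments of all orders.

{\it Case} (b). Here we may take $a_3=1$, and for $\ell\geq2$,
\[
\kappa(\bK^{(\ell)})\leq\Tr(\bK^{(\ell)})\,t_2\cdots t_{\ell-1}/\lambda_2(\bK^{(2)}).
\]
Under $(iv)$, the trace has moments of every order $p<\alpha$. The other factors have all moments, because $\psi(s)\geq s^\gamma/C$ for $s\geq1$. Since $\theta\beta'<\alpha$, H\"older's inequality gives the claim. Under $(iv')$, the same estimates show that $\log^+$ of each factor is integrable.

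{\it Case} (c). As $\sigma$ is not constant, $\sigma(\R^d)$ spans $\R^d$. So $E_\ell=\R^d$ for all $\ell\geq2$. For $\bk\in\cS(\R^d)$ put $w=w(\bk):=1+\Tr(\bk)+1/\lambda_2(\bk)$ and $\delta:=\min\{z_0,w^{-1/2}\}$. On $[0,\delta]^d$ the density of $\mathcal N_d(0,\bk)$ is at least $cw^{-d/2}$.

Given a unit vector $v$, choose $i$ with $|v_i|\geq d^{-1/2}$. When the other coordinates are fixed, the set of $z_i\in[0,\delta]$ such that $|v^\top\sigma(z)|<c_\sigma\delta/(4\sqrt d)$ has diameter at most $\delta/2$. Thus $b(\bk)\geq cw^{-d/2}\delta^{d+2}\geq cw^{-d-1}$.

By $(i)$, \eqref{eq:trace} and \eqref{eq:neg}, there is therefore $A\geq1$ such that, for $\ell\geq2$ and $0<p<\alpha$,
\[
\Gamma_\ell\leq Cw^A,\qquad\E[w(\bK^{(\ell+1)})^p\,|\,\bK^{(\ell)}]\leq Cw(\bK^{(\ell)})^{Ap},\qquad\E[w(\bK^{(2)})^p]<\infty.
\]
Any $\theta\in(0,1]$ with $\theta A^L<\alpha$ has the required property.
\end{proof}

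\begin{proof}[Proof of Lemma \ref{le:relu}]
If $\sigma_2=0$, all the $E_\ell$ equal $E_1$. Let $\sigma_2\neq0$ and put $\tilde x_i:=(\sqrt{C_B},\sqrt{C_W/n_0}\,x(i))$. Then $E_1=\{(w^\top\tilde x_i)_{i\in[d]}:w\in\R^{n_0+1}\}$. Let $E$ be the space of $z\in\R^d$ such that $z_i=tz_j$ whenever $\tilde x_i=t\tilde x_j$ with $t\geq0$. We have $E_1\subseteq E$ and $\sigma(E)\subseteq E$. Also $E_\ell\subseteq E_{\ell+1}$, because
\begin{equation}\label{eq:odd}
\sigma(z)-\sigma(-z)=2\sigma_1z.
\end{equation}
It thus suffices to show that $E_2=E$. Choose a set $I$ containing one index for each ray spanned by a non-zero $\tilde x_i$. The elements of $E$ are determined by their coordinates in $I$. By assumption, the $\tilde x_i$, $i\in I$, are pairwise non-proportional. Each function $w\mapsto\sigma(w^\top\tilde x_i)$, $i\in I$, is then non-differentiable at some point where all the others are differentiable. So these functions are linearly independent, and $\dim E_2\geq|I|\geq\dim E$.

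For the second claim, the matrix $\bk^{1/2}\bX^+\bk^{1/2}$ has trace $t:=\tau(\bX,\bk)$. Let $v$ be a unit eigenvector for its largest eigenvalue. By \eqref{eq:odd},
\[
Q_\bX(u_\bk(g))+Q_\bX(u_\bk(-g))\geq2\sigma_1^2C_W\,Q_\bX(\bk^{1/2}g)\geq2\sigma_1^2C_W\,\frac td\,(v^\top g)^2.
\]
Subadditivity, the symmetry of $g$ and \eqref{eq:conc} give $2\Phi_\varphi(\bX)\geq c\,\varphi(t)$.
\end{proof}

\section{Illustrations}\label{sec:ex}

Models 1 and 2 are those simulated in \cite{AFT}. For simplicity, all the layers follow the same model.

\subsection{Model 1}

Let $V_{n,1}=\xi/n$, where $\xi\geq0$, $a:=\E\xi>0$ and $\E\xi^2<\infty$. Then $\psi(s)=as$, and $(iv)$ holds with $\alpha=\infty$ and $\beta=\gamma=1$. Taylor's formula gives $\Delta_n(s)\leq s^2\E\xi^2/(2n)$.

\subsection{Model 2}

Let $V_{n,1}=\pi^2\xi^2/n^2$ with $\xi$ standard Cauchy. This is the horseshoe prior. Here $a=0$, $\rho(\dd x)=x^{-3/2}\dd x$ and $\psi(s)=2\sqrt{\pi s}$, so $(iv)$ holds with $\alpha=\beta=\gamma=1/2$. A change of variables gives
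\[
\rho(\dd x)-n\mathbb P(V_{n,1}\in\dd x)=\frac{\pi^2x^{-3/2}}{\pi^2+n^2x}\,\dd x.
\]
Since $|h(sx)|\leq sx$ for $h\in\mathcal H$, we get $\Delta_n(s)\leq\pi^2s/n=\pi\psi(s)^2/(4n)$.

\subsection{Model 3}

Let $V_{n,1}\sim\mathrm{ID}(a/n,\rho/n)$. Every $h\in\mathcal H$ satisfies
\[
|h(t+t')-h(t)-h(t')|\leq4\min\{1,t\}\min\{1,t'\}.
\]
The argument that led to \eqref{eq:dynkin} therefore gives $\Delta_n(s)\leq8\psi(s)^2/n$. Gamma variances satisfy $(iv')$. Inverse Gaussian variances satisfy $(iv)$ with $\alpha=\infty$, and positive stable variances satisfy it with $\alpha=\beta$.

\subsection{Optimality of the rate}

In all these examples $\eps_\ell=O(1/n_\ell)$, and $\theta=1$ in Theorem \ref{thm:rate}(b). For the activations and inputs allowed there,
\[
\TV(\Pi_\bn,\Pi_\infty)\leq C\delta_\bn,\qquad\delta_\bn:=\frac1{n_1}+\cdots+\frac1{n_L}.
\]
The next theorem, proved in Appendix \ref{app}, gives the converse bound.

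\begin{thm}\label{thm:lower}
Consider Model 1 or Model 2, with $\sigma(z)=\max\{0,z\}$, $C_B=0$, $d=m=1$ and $x(1)\neq0$. For every depth $L$ and every response $y\in\R$,
\[
\liminf_{\bn\to\infty}\TV(\Pi_\bn,\Pi_\infty)/\delta_\bn>0.
\]
\end{thm}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app}

By homogeneity, $\nu_\bn$ has characteristic function
\[
\phi_\bn(t)=\E\exp(-ct^2S_{n_1}^{(1)}\cdots S_{n_L}^{(L)}).
\]
Here $c:=\bK^{(1)}C_W^L/2$, and the $S_n^{(\ell)}$ are independent and distributed as $S_n:=\sum_jV_{n,j}\sigma(g_j)^2$. The same formula holds for $\phi_\infty$, with $S_n$ replaced by its limit in law $S_\infty>0$.

In both models $\E e^{-sS_n}=(\E e^{-s^\beta\eta/n})^n$ for a variable $\eta\geq0$ with $0<\mathrm{Var}(\eta)<\infty$. In Model 1, $\beta=1$ and $\eta=\xi\sigma(g)^2$. In Model 2, $\beta=1/2$ and $\eta=\sqrt2\,\pi|g_1|\sigma(g)$, because $\E e^{-t^2\xi^2}=\E e^{\mathbf i\sqrt2t\xi g_1}=\E e^{-\sqrt2|tg_1|}$. A second order expansion gives, locally uniformly in $s\geq0$,
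\[
e_n(s):=n\big(\E e^{-sS_n}-\E e^{-sS_\infty}\big)\to e(s):=\tfrac12s^{2\beta}\,\mathrm{Var}(\eta)\exp(-s^\beta\E\eta).
\]
The $e_n$ are uniformly bounded, by Theorem \ref{thm:rate}(a) for the prior.

Replace the factors $S_{n_\ell}^{(\ell)}$ by their limits one at a time. This writes $(\phi_\bn(t)-\phi_\infty(t))/\delta_\bn$ as a convex combination of the numbers $\E e_{n_\ell}(ct^2W_{\ell,\bn})$, where $W_{\ell,\bn}$ is the product of the other $L-1$ factors. Each $W_{\ell,\bn}$ converges in law to a product $W>0$ of $L-1$ independent copies of $S_\infty$. Hence
\[
(\phi_\bn(t)-\phi_\infty(t))/\delta_\bn\to\zeta(t):=\E e(ct^2W)
\]
pointwise and boundedly. The function $\zeta$ is continuous, $\zeta(0)=0$, and $\zeta(t)>0$ for $t\neq0$. In particular, $\zeta$ is not a multiple of $\phi_\infty$.

For $\phi$ bounded and continuous, put $T\phi(t):=\E[e^{-\mathbf i\sqrt2gy}\phi(t+\sqrt2g)]$. Since $\mathcal L(z)=\E e^{\mathbf i\sqrt2g(z-y)}$, the characteristic function of $\Pi_\bn$ is $\widehat\Pi_\bn=T\phi_\bn/T\phi_\bn(0)$. By dominated convergence,
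\[
\frac{\widehat\Pi_\bn(t)-\widehat\Pi_\infty(t)}{\delta_\bn}\to\frac{T(\zeta-\mu\phi_\infty)(t)}{T\phi_\infty(0)},\qquad\mu:=\frac{T\zeta(0)}{T\phi_\infty(0)}.
\]
The operator $T$ is a convolution with a Schwartz function whose Fourier transform has no zeros, so it is injective. The limit is therefore non-zero for some $t$. The inequality $|\widehat\Pi_\bn(t)-\widehat\Pi_\infty(t)|\leq2\TV(\Pi_\bn,\Pi_\infty)$ concludes the proof.\qed

\begin{thebibliography}{99}

\bibitem{AFT} N. Apollonio, G. Franzina and G. L. Torrisi. Posterior Bayesian neural networks with dependent weights. arXiv:2507.22095.

\bibitem{BFFP} D. Bracale, S. Favaro, S. Fortini and S. Peluchetti. Large-width functional asymptotics for deep Gaussian neural networks. {\em ICLR}, 2021.

\bibitem{CCMO} L. Carvalho, J. L. Costa, J. Mour\~ao and G. Oliveira. The positivity of the neural tangent kernel. arXiv:2404.12928.

\bibitem{C} L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.

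\bibitem{CP} L. Celli and G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335.

\bibitem{FFP} S. Favaro, S. Fortini and S. Peluchetti. Deep Stable neural networks: large-width asymptotics and convergence rates. {\em Bernoulli} 29, 2023.

\bibitem{FHMNP} S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati. Quantitative CLTs in deep neural networks. {\em Probab. Theory Related Fields} 191, 2025.

\bibitem{GKR} F. Giovagnini, S. Kotitsas and M. Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771.

\bibitem{H} B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. {\em Ann. Appl. Probab.} 33, 2023.

\bibitem{HBNPS} J. Hron, Y. Bahri, R. Novak, J. Pennington and J. Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541.

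\bibitem{LAJLYC} H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. {\em J. Mach. Learn. Res.} 24(289):1--78, 2023.

\bibitem{MPT} C. Macci, B. Pacchiarotti and G. L. Torrisi. Large and moderate deviations for Gaussian neural networks. arXiv:2401.01611.

\bibitem{MHR} A. G. de G. Matthews, J. Hron, M. Rowland, R. E. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. {\em ICLR}, 2018.

\bibitem{M} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. {\em Ann. Statist.} 50, 2022.

\bibitem{Neal} R. M. Neal. {\em Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem{RR} R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. {\em Ann. Math. Statist.} 33, 1962.

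\bibitem{S} K. Sato. {\em L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{T} D. Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737.

\end{thebibliography}

\end{document}
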